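# Collaborative Clustering: The Worst-Case Price of Random and Short Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract**

In collaborative clustering, $n$ items from $K$ clusters are classified from the ratings of users who have one of $L$ hidden types and are offered $w$ items each. For a fixed model, Ok et al. (2017) showed that misclassifying only $s=o(n)$ items takes order $n\log(n/s)$ ratings, whatever the value of $w\ge2$ and whether or not the assignment is adaptive. We determine, up to constant factors, how much adaptivity and longer lists can save in the worst case. Take $K\ge3$ equiprobable clusters, fixed $L$ and type frequencies, and rating probabilities bounded away from $0$ and $1$. The largest factor that adaptivity can save is then $\Theta(K^{\min\{w,L\}})$, uniformly in $w$. Two rounds attain this factor against every non-adaptive design, and fully sequential questioning cannot exceed it. Lengthening random lists from $w_0$ to $w_1>w_0$ items can save $\Theta((w_1/w_0)^{L-1})$ if $w_0\ge L$, and an unbounded factor if $w_0<L$. The upper bounds follow from a reverse data-processing inequality for finite mixtures that needs no separation between the components.

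**Keywords:** Collaborative clustering, sample complexity, adaptivity gap, finite mixtures

## 1. Introduction

Collaborative clustering asks for the clusters of a set of items, given a few ratings from each of many users. Users differ in taste, and their types are never observed. Ok et al. (2017) introduced this problem and identified the order of its sample complexity. Their algorithm, SplitSpec, works with randomly assigned items and cuts the list of each user into small groups. Their lower bounds show that, for a fixed model, neither choice affects the order. They also point out that the order does not depend on the number of user types.

This leaves open how large the hidden factors can be. We show that the number of user types is their exponent. A rating may be informative only when it is read together with $L-1$ particular other ratings from the same user. An adaptive algorithm can arrange for these ratings to occur together, whereas a random assignment rarely does and splitting may separate them. We construct models where this happens. We then prove that, up to constants, no model with the same type frequencies and non-extreme rating probabilities is worse.

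### 1.1. Model and Objectives

We use the model of Ok et al. (2017). The clusters $\sigma_v\in[K]$ of the items $v\in[n]$ are i.i.d. with law $\alpha$, where $K\ge2$ and $0<\alpha_1\le\dots\le\alpha_K$. The hidden types of the $m$ users are i.i.d. with law $\beta$ on $[L]$, where $L\ge2$ and $\beta_{\min}=\min_\ell\beta_\ell>0$.

**Rating statistics.** Each user is offered $w\ge2$ distinct items and rates each with probability $q\in(0,1]$. A rating of a cluster-$k$ item by a type-$\ell$ user is a like with probability $p_{\ell k}$. Answers are independent given the types and clusters. We assume throughout:

- (B1) $\kappa\le p_{\ell k}\le1-\kappa$ for all $\ell,k$, where $\kappa>0$.
- (B2) The columns of $p$ are distinct.

Assumption (B1) implies Assumption (A1) of Ok et al. (2017), and (B2) is necessary for recovery. All model parameters, including $w$ and $q$, are fixed as $n\to\infty$.

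**Assignments.** We compare four schemes, in increasing order of power.

- *Random* (rnd): the lists are independent and uniform.
- *Non-adaptive* (fix): the lists are arbitrary, but are chosen before any answer is seen.
- *Two-round* (two): users come in two batches, and the lists of the second batch may depend on the answers of the first.
- *Sequential* (seq): users come one at a time, and each item may depend on all earlier answers, including those of the current user.

The adaptive scenario of Ok et al. (2017) lies between the last two.

**Sample complexity.** An algorithm knows the model parameters, has unrestricted running time, and outputs $\hat\sigma\in[K]^n$. Its number of errors is $\varepsilon=\min_\theta|\{v:\theta(\hat\sigma_v)\ne\sigma_v\}|$, where $\theta$ ranges over the permutations of $[K]$.

Fix a sequence $1\le s=o(n)$ and put $\Lambda=\log(n/s)$. For a scheme $\star$, let $m_\star(n)$ be the least number of users with which $\mathbb E[\varepsilon]\le s$ can be achieved. Define
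$$S_\star(w)=\limsup_{n\to\infty}\frac{m_\star(n)\,wq}{n\Lambda}.$$
This is the normalized expected number of ratings, and $S_{\rm seq}\le S_{\rm two}\le S_{\rm fix}\le S_{\rm rnd}$. Our bounds do not depend on the sequence $s$, and our lower bounds on $S_\star$ also hold for the $\liminf$.

### 1.2. Main Results

Let $2\le w_0\le w_1$ be two list lengths, and put
$$r=\min\{w_1,L\}.$$

**Limits on the savings.** The first theorem bounds what any algorithm can save over the best algorithm for short random lists.

**Theorem 1** *Assume (B1) and (B2).*

*(i) If $w_0\ge r$, then for a constant $C$ depending only on $L$ and $\kappa$,*
$$\frac{S_{\rm rnd}(w_0)}{S_{\rm fix}(w_1)}\le\frac{C}{\beta_{\min}}\Big(\frac{w_1}{w_0}\Big)^{r-1},\qquad \frac{S_{\rm rnd}(w_0)}{S_{\rm seq}(w_1)}\le\frac{C}{\beta_{\min}}\,\alpha_1^{-r}\Big(\frac{w_1}{w_0}\Big)^{r-1}.$$

*(ii) If $w_0=w_1=w$, these ratios are also at most $9/\kappa$ and $9\alpha_1^{-w}/\kappa$, respectively.*

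*(iii) In all cases, $S_{\rm rnd}(w_0)\le 9\kappa^{-2}q^{-1}\alpha_1^{-3}\,S_{\rm seq}(w_1)^2$.*

**Matching examples.** The exponents in Theorem 1 are sharp.

**Theorem 2** *Let $K\ge3$, let $\alpha$ be uniform, and let $L,\beta,q$ be arbitrary. There is a family of matrices $p=p(\delta)$ with entries in $[1/4,3/4]$, satisfying (B2), such that the following holds for all small $\delta>0$.*

*(i) If $w_0\ge r$, then*
$$\frac{S_{\rm fix}(w_0)}{S_{\rm rnd}(w_1)}\ge\frac1{40}\Big(\frac{w_1}{w_0}\Big)^{r-1},\qquad \frac{S_{\rm fix}(w_0)}{S_{\rm two}(w_1)}\ge\frac{K^r}{500\,r}\Big(\frac{w_1}{w_0}\Big)^{r-1}.$$

*(ii) If $w_0<r$, then $S_{\rm fix}(w_0)=\Omega(\delta^{-4})$ and $S_{\rm rnd}(w_1)=O(\delta^{-2})$, with constants independent of $\delta$.*

The two theorems have the following consequences.

1. Fix $L$, $\beta$ and $\kappa\le1/4$, and take $K\ge3$ equiprobable clusters. The suprema over $p$ of $S_{\rm fix}(w)/S_{\rm two}(w)$ and of $S_{\rm rnd}(w)/S_{\rm seq}(w)$ are both $\Theta(K^{\min\{w,L\}})$, uniformly in $K$, $w$ and $q$.
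2. If $L\ge w$, both suprema lie between $K^w/(500w)$ and $9K^w/\kappa$. Adaptivity can thus save a factor exponential in the list length, even with three clusters.
3. The list length $L$ is a threshold. Below it, one more item per user can save an unbounded factor, and can lower the sample complexity to the order of its square root. From $L$ on, longer lists save at most a power of the ratio of lengths.
4. The exponent $L$ is not inherited from the rank of $p$. In our examples, $p$ has rank at most three.

**Rare types.** The factor $1/\beta_{\min}$ in Theorem 1 is also needed, up to logarithms.

**Theorem 3** *Let $K\ge3$, let $\alpha$ be uniform, and let $L\le w_0\le w_1$ and $0<\gamma\le2^{-L}$. Put $\lambda=\log(1/\gamma)$, and suppose that $qw_1\ge120L^2\lambda$ and $Kw_1/w_0\ge\lambda$. Then some model satisfying (B1) with $\kappa=1/4$, (B2) and $\beta_{\min}=\gamma$ has*
$$\frac{S_{\rm fix}(w_0)}{S_{\rm two}(w_1)}\ge\frac{c_L}{\gamma\lambda^{L-1}}\,K^L\Big(\frac{w_1}{w_0}\Big)^{L-1},$$
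*where $c_L>0$ depends only on $L$.*

**The cost of splitting.** Finally, the loss in the Split step of SplitSpec cannot be repaired by a better second step.

**Corollary 4** *There are models, indexed by small $\delta>0$, with $K=3$, $L=w=4$ and $q=1$ for which the following holds under random assignment. To achieve $\mathbb E[\varepsilon]\le s$, a budget of $O(\delta^{-2})\,n\Lambda$ ratings suffices. Every algorithm that sees only the weight matrix of the Split step needs $\Omega(\delta^{-4})\,n\Lambda$ ratings.*

## 2. Related Work

The closest work is that of Ok et al. (2017). Our results are consistent with theirs, since every ratio above is finite for a fixed model. They do not bound these ratios in terms of $K$, $L$ and $w$.

For block models, Abbe and Sandon (2015) found the exact recovery threshold, and Dumitriu and Wang (2023) treat non-uniform hypergraphs. Yun and Proutiere (2019) found the optimal error exponent when pairs of nodes are sampled adaptively. These results express the difficulty of a given model as a divergence. Our question is how far apart such divergences can be when the observations come from a mixture of $L$ product laws. Our reduction to divergences (Proposition 5) uses standard methods from this literature: testing one item when the others are known (Zhang and Zhou, 2016), and refining a rough clustering by local likelihood tests (Gao et al., 2017).

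In crowdsourcing, Karger et al. (2014) showed that adaptivity saves only a constant factor in the binary Dawid–Skene model. Khetan and Oh (2016) obtained larger savings when tasks differ in difficulty, and Ariu et al. (2019) studied heterogeneous items with statistically identical users. In those two works, adaptivity directs the budget to the hard items or the useful questions. In our examples, reallocating the budget accounts for one factor of $K$. The remaining $K^{r-1}$ comes from choosing which items are rated together.

For mixtures with $L$ components, $2L-1$ observations per group suffice for identifiability (Vandermeulen and Scott, 2019). Wei and Nguyen (2020) track the group size in inverse bounds that are local around a fixed mixture, also using Fourier analysis. Chen and Moitra (2019) and Gordon et al. (2023) study the multilinear moments of such mixtures. The latter show that $L-1$ separated coordinates give a well-conditioned moment matrix. Our Theorem 6 instead compares two group sizes directly, uniformly over the positions of the components and over adaptive choices of coordinates.

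We borrow two classical tools. One is the power-sum method of Turán (1984), which Kim et al. (2019) applied to mixtures of exponentials. The other is moment matching by finite differences, familiar from lower bounds for mixtures (e.g., Rabani et al., 2014).

## 3. Fundamental Performance Limits

### 3.1. Inter-cluster Information

Encode a like by $1$, a dislike by $-1$, and a missing rating by $0$. Put
$$y_{\ell k}=2p_{\ell k}-1,\qquad y_\ell=(y_{\ell k})_{k\in[K]},\qquad \mu(\pm1)=q/2,\qquad \mu(0)=1-q.$$
A type-$\ell$ user gives the answer $x$ on a cluster-$k$ item with probability $\mu(x)(1+xy_{\ell k})$. By (B1), $2\kappa\le1+xy_{\ell k}\le2$. Sums over answers will range over those of positive probability.

A *probe* $\pi$ of length $N$ questions a single user. At step $t$, it chooses a cluster $k_t$ with a probability $\pi_t(k_t\mid\text{past})$, and it receives an answer $x_t$ on a new item of that cluster. For a transcript $\omega=(k_t,x_t)_{t\le N}$ and $z\in\mathbb C^K$, let
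$$P_z(\omega)=\prod_{t=1}^N\pi_t(k_t\mid\text{past})\,\mu(x_t)(1+x_tz_{k_t}).$$
The transcript of a type-$\ell$ user has law $P_\ell:=P_{y_\ell}$. Let $\bar P=\sum_\ell\beta_\ell P_\ell$, and write $\mathbb E_\ell$ and $\bar{\mathbb E}$ for the corresponding expectations. For $a\in\mathbb R^L$, define
$$I_\pi(a)=\sum_\omega\frac{\big(\sum_\ell a_\ell P_\ell(\omega)\big)^2}{\bar P(\omega)}=\max_{\bar{\mathbb E}|\phi|^2\le1}\Big|\sum_\ell a_\ell\,\mathbb E_\ell\phi\Big|^2.\tag{1}$$
The second equality is Cauchy–Schwarz, and it holds for real or complex test functions $\phi$. We use three special cases:

- $I_{\boldsymbol k}$ refers to the probe with a fixed sequence of clusters $\boldsymbol k\in[K]^N$.
- $I_N$ refers to the probe whose clusters are i.i.d. with law $\alpha$. It is the average of $I_{\boldsymbol k}$ over $\boldsymbol k\sim\alpha^{\otimes N}$.
- $I_N^*$ is the supremum over all probes of length $N$.

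The vector that separates clusters $i$ and $j$ is $a^{ij}_\ell=\beta_\ell(y_{\ell i}-y_{\ell j})$. Put $\Delta_{ij}^2=\sum_\ell\beta_\ell(y_{\ell i}-y_{\ell j})^2$, which is positive for $i\ne j$ by (B2). For $N\ge1$ and $i\ne j$,
$$\tfrac12q\alpha_1\Delta_{ij}^4\le I_N(a^{ij})\le I_N^*(a^{ij})\le\Delta_{ij}^2.\tag{2}$$
The last inequality is Cauchy–Schwarz. The first is a variant of Lemma 9 of Ok et al. (2017). To prove it, take $\phi=x_1(\mathbb 1_{k_1=i}/\alpha_i-\mathbb 1_{k_1=j}/\alpha_j)$. Then $\sum_\ell a^{ij}_\ell\mathbb E_\ell\phi=q\Delta_{ij}^2$ and $\bar{\mathbb E}\phi^2\le2q/\alpha_1$.

The next proposition is proved in Appendix A.

**Proposition 5** *Assume (B1) and (B2). For $w\ge2$ and all $i\ne j$,*
$$S_{\rm fix}(w)\ge\frac{2\kappa}{I_{w-1}(a^{ij})},\qquad S_{\rm seq}(w)\ge\frac{2\kappa\alpha_i}{I^*_{w-1}(a^{ij})},\qquad S_{\rm rnd}(w)\le\frac{17}{\min_{k\ne l}I_{w-1}(a^{kl})}.$$

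### 3.2. A Reverse Data-Processing Inequality

More questions can only increase the information. The next theorem limits the increase, once there are at least $L-1$ questions. In this subsection and in Appendix B, $C$ denotes constants that depend only on $L$ and $\kappa$.

**Theorem 6** *Assume (B1). Let $N_1\ge N_0\ge L-1$ and $\rho\ge1$. Let $\pi$ be a probe of length $N_1$ such that $\pi_t(k\mid\text{past})\le\rho\alpha_k$ always holds. Then for every $a\in\mathbb R^L$,*
$$I_\pi(a)\le\frac{C}{\beta_{\min}}\Big(\frac{\rho N_1}{N_0}\Big)^{L-1}I_{N_0}(a).$$

The proof compares both sides with the Fourier transform of the signed measure that puts mass $a_\ell$ at $y_\ell$. Equip $\mathbb R^K$ with the inner product $\langle\xi,z\rangle=\sum_k\alpha_k\xi_kz_k$, and put $\|z\|^2=\sum_k\alpha_k|z_k|^2$ on $\mathbb C^K$. Define
$$\hat a(\xi)=\sum_\ell a_\ell e^{\mathrm i\langle\xi,y_\ell\rangle},\qquad \Phi(R)=\max_{\xi\in\mathbb R^K,\ \|\xi\|\le R}|\hat a(\xi)|.$$

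**Lemma 7** *Assume (B1).*

*(a) If $R'\ge R>0$, then $\Phi(R')\le C(R'/R)^{L-1}\Phi(R)$.*

*(b) If $N\ge L-1$, then $\Phi(\sqrt{qN})^2\le C\,I_N(a)$.*

*(c) If $\pi$ has length $N\ge1$ and $\pi_t(k\mid\text{past})\le\rho\alpha_k$ always holds, then $I_\pi(a)\le C\beta_{\min}^{-1}\Phi(\sqrt{\rho qN})^2$.*

Parts (b) and (c) say that $N$ random questions see exactly the frequencies up to order $\sqrt{qN}$. Adaptive questions see further by a factor of at most $\sqrt\rho$. The lemma is proved in Appendix B. Applying (c), (a) and (b) in turn gives
$$I_\pi(a)\le\frac{C}{\beta_{\min}}\Phi(\sqrt{\rho qN_1})^2\le\frac{C}{\beta_{\min}}\Big(\frac{\rho N_1}{N_0}\Big)^{L-1}\Phi(\sqrt{qN_0})^2\le\frac{C}{\beta_{\min}}\Big(\frac{\rho N_1}{N_0}\Big)^{L-1}I_{N_0}(a),$$
which proves Theorem 6. ∎

### 3.3. Proof of Theorem 1

Choose $i\ne j$ minimizing $I_{w_0-1}(a^{ij})$, and put $a=a^{ij}$. By Proposition 5,
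$$\frac{S_{\rm rnd}(w_0)}{S_{\rm fix}(w_1)}\le\frac{17}{2\kappa}\frac{I_{w_1-1}(a)}{I_{w_0-1}(a)},\qquad \frac{S_{\rm rnd}(w_0)}{S_{\rm seq}(w_1)}\le\frac{17}{2\kappa\alpha_1}\frac{I^*_{w_1-1}(a)}{I_{w_0-1}(a)}.$$

The term of $\omega$ in (1) is $\prod_t\pi_t(k_t\mid\text{past})$ times a nonnegative quantity that does not depend on $\pi$. Hence $I_N^*\le\alpha_1^{-N}I_N$, which gives (ii).

If $w_0\ge r$, then either $w_0=w_1<L$ or $w_0\ge L$. In the first case, (i) follows from (ii). In the second, apply Theorem 6 with $\rho=1$ and with $\rho=1/\alpha_1$, and use $(w_1-1)/(w_0-1)\le2w_1/w_0$.

Finally, let $\Delta=\min_{k\ne l}\Delta_{kl}$. Proposition 5 and (2) give $S_{\rm rnd}(w_0)\le34/(q\alpha_1\Delta^4)$ and $S_{\rm seq}(w_1)\ge2\kappa\alpha_1/\Delta^2$. This proves (iii). ∎

## 4. The Matching Examples

Throughout this section, $K\ge3$, $\alpha$ is uniform, and $d=r-1$.

### 4.1. Model Construction

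Let $b_\ell=(-1)^{r-\ell}\binom{d}{\ell-1}$ for $\ell\le r$, and $b_\ell=0$ for $\ell>r$. These are the coefficients of the $d$-th finite difference. The moments $M_t=\sum_\ell b_\ell(\ell-1)^t$ therefore satisfy
$$M_t=0\quad(0\le t<d),\qquad M_d=d!,\qquad |M_t|\le2^dd^t.$$
For $0<\epsilon\le1/(2L)$ and small $\delta>0$, set
$$y_{\ell1}=\epsilon(\ell-1),\qquad y_{\ell2}=\delta\,b_\ell/\beta_\ell,\qquad y_{\ell3}=0,\qquad y_{\ell k}=-\frac{k}{2K}\quad(k\ge4).\tag{3}$$
Then (B2) holds, and (B1) holds with $\kappa=1/4$. We call the items of cluster 1 *anchors*, since their ratings carry information about the type of the user. The hard pair of clusters is $\{2,3\}$, for which $a^{23}=\delta b$.

Let $J_c=I_{\boldsymbol k}(b)$, where $\boldsymbol k=(1,\dots,1)$ has length $c$. This number does not depend on $\delta$. Let $\bar J_N=\mathbb E[J_B]$, where $B\sim\mathrm{Bin}(N,1/K)$.

For the probe with $c$ anchors, write $\mu(\boldsymbol x)=\prod_t\mu(x_t)$. Then
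$$\sum_\ell b_\ell P_\ell(\boldsymbol x)=\mu(\boldsymbol x)\sum_{T\subseteq[c]}\epsilon^{|T|}M_{|T|}\prod_{t\in T}x_t.$$
The monomials are orthogonal under $\mu$, with squared norms $q^{|T|}$. Hence
$$J'_c:=\sum_{\boldsymbol x}\frac{\big(\sum_\ell b_\ell P_\ell(\boldsymbol x)\big)^2}{\mu(\boldsymbol x)}=\sum_{t=d}^c\binom ct(q\epsilon^2)^tM_t^2.\tag{4}$$
In particular, $J_c>0$ if and only if $c\ge d$.

Now fix $\epsilon$ and let $\delta\to0$. The quantity $I_N(b)$ is continuous in $\delta$. At $\delta=0$, only the answers on anchors depend on the type, so $I_N(b)=\bar J_N$. Thus
$$I_N(a^{23})=\delta^2(\bar J_N+o(1)).\tag{5}$$
If $N<d$, each $\sum_\ell b_\ell P_\ell(\omega)$ is a polynomial in $\delta$ that vanishes at $0$. This gives the stronger bound
$$I_N(a^{23})=O(\delta^4)\qquad(N<d).\tag{6}$$

The means $\sum_\ell\beta_\ell y_{\ell k}$ do not depend on $\delta$, and they are distinct except for $k=2,3$. Taking $\phi=1$ in (1) shows that $I_N(a^{ij})$ is bounded below, uniformly in $\delta$, for every other pair. Proposition 5 now gives
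$$S_{\rm rnd}(w_1)\le\frac{17+o(1)}{\delta^2\bar J_{w_1-1}},\qquad S_{\rm fix}(w_0)\ge\frac{1-o(1)}{2\delta^2\bar J_{w_0-1}},\tag{7}$$
where the second bound is for $w_0\ge r$.

### 4.2. A Two-Round Algorithm

Given $w$ and $d\le c<w$, the algorithm proceeds as follows.

1. **Screening.** Cover the items by $\lceil n/w\rceil$ lists, and give each list to $\lceil C_1\Lambda\rceil$ users. Place each item in the class, among $\{1\},\{2,3\},\{4\},\dots,\{K\}$, whose expected answer is closest to the item's average answer. Select the first $c$ items placed in $\{1\}$. Call the items placed in $\{2,3\}$ *targets*. If fewer than $c$ items can be selected, or there are more than $3n/K$ targets, stop and output anything.
2. **Anchored tests.** Cover the targets by as few groups of size $w-c$ as possible, padding the last group with unselected items. Add the $c$ selected items to each group, and give the resulting list to $\lceil17\Lambda/(q\delta^2J_c)\rceil$ users. Decide between clusters 2 and 3 for each target by a likelihood ratio test. The test uses only the answers on that target and on the selected items, which it treats as anchors.

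The analysis is in Appendix C.

**Proposition 8** *In the model (3), for $d\le c<w$ and a constant $C_1$ independent of $\delta$,*
$$S_{\rm two}(w)\le C_1+\frac{51\,w}{K(w-c)\,\delta^2J_c}.$$

For $w_0\ge r$ and $d\le c<w_1$, this proposition and (7) yield
$$\liminf_{\delta\to0}\frac{S_{\rm fix}(w_0)}{S_{\rm rnd}(w_1)}\ge\frac{\bar J_{w_1-1}}{34\,\bar J_{w_0-1}},\qquad \liminf_{\delta\to0}\frac{S_{\rm fix}(w_0)}{S_{\rm two}(w_1)}\ge\frac{K(w_1-c)}{102\,w_1}\cdot\frac{J_c}{\bar J_{w_0-1}}.\tag{8}$$

### 4.3. Proof of Theorem 2

Part (ii) follows from (6), Proposition 5 and the first bound in (7).

For part (i), let $\epsilon\to0$. Then $\bar P(\boldsymbol x)/\mu(\boldsymbol x)\to1$, so $J_c=(1+o(1))J_c'$. Since $\mathbb E\binom Bd=\binom NdK^{-d}$, (4) gives
$$\frac{J_c}{(d!)^2(q\epsilon^2)^d}\to\binom cd,\qquad \frac{\bar J_N}{(d!)^2(q\epsilon^2)^d}\to\binom NdK^{-d}.$$
Moreover,
$$\binom{w_1-1}{d}\Big/\binom{w_0-1}{d}=\prod_{t=1}^d\frac{w_1-t}{w_0-t}\ge\Big(\frac{w_1}{w_0}\Big)^d.$$
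The first right-hand side in (8) therefore has a limit of at least $(w_1/w_0)^d/34$.

For the second, take $c=w_1-g$ with $g=\lceil w_1/(2r)\rceil$. The ratio $\binom cd/\binom{w_1-1}d$ is the probability that a uniform $d$-subset of $[w_1-1]$ avoids $g-1$ given points. By a union bound, it is at least
$$1-\frac{d(g-1)}{w_1-1}\ge1-\frac12\cdot\frac{1-1/r}{1-1/w_1}\ge\frac12.$$
In particular, $c\ge d$. Since $g/w_1\ge1/(2r)$, the second right-hand side in (8) has a limit of at least $K^{r}(w_1/w_0)^d/(408r)$. It remains to fix a small enough $\epsilon$. ∎

### 4.4. Proof of Theorem 3

Here $r=L$. Take $\beta_L=\gamma$, and $\beta_\ell=(1-\gamma)/(L-1)\ge1/L$ for $\ell<L$. Put $c=\lfloor w_1/2\rfloor\ge w_1/3$ and $\epsilon^2=10\lambda/(cq)$. The assumption on $qw_1$ gives $\epsilon\le1/(2L)$.

With $c$ anchors, let $\phi$ be the indicator of the event $\sum_tx_t\ge cq\epsilon(d-\frac12)$. Under type $\ell$, the sum has mean $cq\epsilon(\ell-1)$ and variance at most $cq$. By Bernstein's inequality, $\phi$ differs from $\mathbb 1_{\ell=L}$ with probability at most $e^{-cq\epsilon^2/10}=\gamma$ under each type. Hence
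$$\sum_\ell b_\ell\mathbb E_\ell\phi\ge1-2^d\gamma\ge\tfrac12,\qquad \bar{\mathbb E}\phi^2\le2\gamma.$$
By (1), $J_c\ge1/(8\gamma)$. In particular, $c\ge d$.

For any number $t$ of anchors we have $P_1=\mu$, so $\bar P\ge\mu/L$ and $J_t\le LJ_t'$. Put
$$u=\frac{w_0q\epsilon^2d^2}{K}\le30L^2\,\frac{\lambda w_0}{Kw_1}\le30L^2.$$
Averaging (4) gives
$$\bar J_{w_0-1}\le L4^d\sum_{t\ge d}\frac{u^t}{t!}\le L4^de^uu^d=O_L\Big(\Big(\frac{\lambda w_0}{Kw_1}\Big)^d\Big).$$
Insert both estimates into (8), use $w_1-c\ge w_1/2$, and take $\delta$ small. ∎

### 4.5. Proof of Corollary 4

Use (3) with $K=3$, $r=L=w=4$, $q=1$ and any fixed $\beta$ and $\epsilon$. The upper bound is (7).

The Split step computes the overall fraction $\tilde q$ of likes. For each user, it keeps as many disjoint random groups of size $\min\{w,\lfloor2/\tilde q\rfloor\}$ as fit in the list. The mean of $\tilde q$ lies in $(1/2,9/16]$. Any algorithm with $\mathbb E[\varepsilon]\le s$ has $m\ge n$ for large $n$, by Proposition 5. So $\tilde q\in(1/2,2/3)$ with probability $1-e^{-\Omega(n)}$, by Hoeffding's inequality applied first to the clusters and then to the users.

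On this event, the weight matrix is built from one uniformly chosen group of three items per user. Fixing the group size to three thus gives an algorithm for random lists of length $3$ with at most $2s$ expected errors. Since $3<r$ and $\log(n/(2s))\sim\Lambda$, the lower bound follows from (6) and Proposition 5. ∎

## 5. Conclusion

For a fixed model, adaptivity and longer lists change only the constant in front of $n\log(n/s)$. We have shown that, under (B1) and for $K\ge3$ equiprobable clusters, the worst-case change is governed by the exponent $\min\{w,L\}$. We have not optimized the dependence of the constants on $L$ and $\kappa$. The analysis also does not cover parameters that vary with $n$.

## Appendix A. Proof of Proposition 5

Write $\sigma^{v\to j}$ for the labeling $\sigma$ with the label of $v$ replaced by $j$. Write $\sigma_{-v}$ for the labels of the items other than $v$.

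### A.1. Lower Bounds

**Reduction to one item.** Suppose that $\mathbb E[\varepsilon]\le s$. For each $v$, let $\theta_v$ be the first permutation, in a fixed order, that minimizes the number of errors on $[n]\setminus\{v\}$. Put $\tilde\sigma_v=\theta_v(\hat\sigma_v)$. This is a function of $v$, $\sigma_{-v}$ and the output.

Each $\theta_v$ makes at most $\varepsilon+1$ errors on $[n]$. So if $\varepsilon\ge1$, at most $K!(\varepsilon+1)\le2K!\,\varepsilon$ items have $\tilde\sigma_v\ne\sigma_v$. If $\varepsilon=0$ and each cluster has at least two items, no item does. Hence, for a uniform item $V$,
$$\mathbb P(\tilde\sigma_V\ne\sigma_V)\le2K!\,s/n+e^{-\Omega(n)}=O(e^{-\Lambda}).$$

Let $Q_i$ be the joint law of $V$, $\sigma_{-V}$, the algorithm's randomness and all answers, given $\sigma_V=i$. The event $\{\tilde\sigma_V=i\}$ has probability $1-o(1)$ under $Q_i$ and $O(e^{-\Lambda})$ under $Q_j$. By data processing,
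$$\mathrm{KL}(Q_i\|Q_j)\ge(1-o(1))\Lambda.\tag{9}$$

**The contribution of one user.** Condition on the algorithm's randomness and on the answers of the users before user $u$. The $t$-th item offered to $u$ is then a function $v_t=v_t(x_1,\dots,x_{t-1})$ of her own earlier answers. Her answers have law
$$f^u_\sigma(\boldsymbol x)=\sum_\ell\beta_\ell\prod_{t=1}^w\mu(x_t)\big(1+x_ty_{\ell,\sigma_{v_t}}\big).$$
The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(Q_i\|Q_j)\le\frac1{n\alpha_i}\sum_{u=1}^m\mathbb E[W_u],\qquad W_u=\sum_{v:\sigma_v=i}\ \sum_{\boldsymbol x}\frac{\big(f^u_\sigma(\boldsymbol x)-f^u_{\sigma^{v\to j}}(\boldsymbol x)\big)^2}{f^u_{\sigma^{v\to j}}(\boldsymbol x)}.\tag{10}$$

A term of $W_u$ vanishes unless $v=v_t$ for some $t$. This $t$ is unique, because the offered items are distinct. Fix $t$ and $x_t=x$. Let $\pi^{t,x}$ be the probe of length $w-1$ that follows the clusters $\sigma_{v_{t'}}$ for $t'\ne t$, proceeding as if the answer at step $t$ had been $x$. In terms of this probe, the term with $v=v_t$ has numerator
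$$\mu(x)^2x^2\Big(\sum_\ell a^{ij}_\ell P_\ell(\boldsymbol x_{-t})\Big)^2,$$
and its denominator is at least $2\kappa\mu(x)\bar P(\boldsymbol x_{-t})$. Therefore
$$W_u\le\sum_{t=1}^w\sum_{x=\pm1}\frac{\mu(x)}{2\kappa}I_{\pi^{t,x}}(a^{ij})\le\frac{wq}{2\kappa}I^*_{w-1}(a^{ij}).$$
With (9) and (10), this proves the bound on $S_{\rm seq}$.

In a non-adaptive design, the items $v_1,\dots,v_w$ are independent of $\sigma$, so their clusters are i.i.d. with law $\alpha$. Keeping the factor $\mathbb 1_{\sigma_{v_t}=i}$ in the same computation gives $\mathbb E[W_u]\le\alpha_i\frac{wq}{2\kappa}I_{w-1}(a^{ij})$. This proves the bound on $S_{\rm fix}$.

### A.2. Upper Bound

Let $H(f,g)=1-\sum\sqrt{fg}$. Given $M$ i.i.d. samples from $f$, the likelihood under $g$ is at least that under $f$ with probability at most $e^{-MH(f,g)}$. This is Markov's inequality for the square root of the likelihood ratio.

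Let $f(\boldsymbol k)$ be the law of a user's answers on items with clusters $\boldsymbol k$. Consider $f(i,\boldsymbol k)$ and $f(j,\boldsymbol k)$ at a point $(x,\boldsymbol x)$. Both are at most $2\mu(x)\bar P(\boldsymbol x)$, and their difference is $\mu(x)x\sum_\ell a^{ij}_\ell P_\ell(\boldsymbol x)$. Since $H(f,g)=\frac12\sum(f-g)^2/(\sqrt f+\sqrt g)^2$,
$$H\big(f(i,\boldsymbol k),f(j,\boldsymbol k)\big)\ge\frac q{16}I_{\boldsymbol k}(a^{ij}).\tag{11}$$

Order each list uniformly at random. Let $F_\tau$ be the law of one user's list and answers under a labeling $\tau$. Condition on a labeling $\sigma$ whose cluster proportions are within $n^{-1/3}$ of $\alpha$. The remaining labelings have probability $o(1/n)$.

**Rough clustering.** Let $\tau\in[K]^n$ maximize the likelihood of the first $\lceil n\sqrt\Lambda\rceil$ users. By a union bound over labelings,
$$H(F_\sigma,F_\tau)\le(1+\log K)/\sqrt\Lambda$$
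with probability at least $1-e^{-n}$. Assume that this holds.

Call a pair $(k,k')$ *heavy* if at least $n\Lambda^{-1/(4w)}$ items have $(\sigma_v,\tau_v)=(k,k')$. Any sequence of $w$ heavy pairs $(k_t,k'_t)$ is realized by a fraction at least $(1-o(1))\Lambda^{-1/4}$ of the lists. Now $H(F_\sigma,F_\tau)$ is the average of $H(f(\boldsymbol k),f(\boldsymbol k'))$ over lists, and the latter takes finitely many values. So, for large $n$, $f(\boldsymbol k)=f(\boldsymbol k')$ for every such sequence.

Under $f(\boldsymbol k)$, the mean of $x_1x_2$ is $q^2\sum_\ell\beta_\ell y_{\ell k_1}y_{\ell k_2}$. It follows that $\Delta_{kl}=\Delta_{k'l'}$ whenever $(k,k')$ and $(l,l')$ are heavy. By (B2), $k=l$ if and only if $k'=l'$. Every $k$ belongs to some heavy pair $(k,k')$. Hence the heavy pairs form the graph of a permutation that leaves $f$ invariant. After relabeling by this permutation, $\tau$ and $\sigma$ differ on $o(n)$ items. The relabeling only permutes the output of the next step.

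**Local tests.** Let $I=\min_{k\ne l}I_{w-1}(a^{kl})$, and take $M=\lceil17n\Lambda/(wqI)\rceil$ new users. Give each item $v$ the label $k$ that maximizes their likelihood under $\tau^{v\to k}$.

Suppose that $\sigma_v=i$ and $j\ne i$. For one user, consider the mean under $F_\sigma$ of $(F_{\tau^{v\to j}}/F_{\tau^{v\to i}})^{1/2}$. The ratio is at most $1/\kappa$. It equals $1$ unless the user is offered $v$, which has probability $w/n$. Given that she is offered $v$, her other items are correctly labeled by $\tau$ with probability $1-o(1)$. Their clusters are within $o(1)$ of $\alpha^{\otimes(w-1)}$ in total variation. By (11), the mean is at most
$$1-\frac wn\Big(\frac{qI}{16}-o(1)\Big).$$
By Markov's inequality, $v$ is mislabeled with probability at most $Ke^{-(17/16-o(1))\Lambda}=o(s/n)$. The first step used only $o(n\Lambda)$ users, so $S_{\rm rnd}(w)\le17/I$. ∎

## Appendix B. Proof of Lemma 7

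### B.1. A Power-Sum Inequality

We need the following form of Turán's inequality. We include a proof for completeness.

**Lemma 9** *Let $g(t)=\sum_{\ell=1}^La_\ell z_\ell^t$, where $z_\ell\in\mathbb C$ and $|z_\ell|\le Z$ for some $Z\ge1$. For integers $N\ge L-1$ and $t\ge0$,*
$$|g(t)|\le(1+4Lt/N)^{L-1}Z^t\max_{0\le t'\le N}|g(t')|.$$

*Proof.* Dividing each $z_\ell$ by $Z$, we may assume that $Z=1$. Let $h=\lfloor(N+1)/L\rfloor\ge N/(2L)$. Write $t=jh+t_0$ with $0\le t_0<h$, and put $\zeta_\ell=z_\ell^h$. By Newton interpolation, for $\zeta\in\{\zeta_1,\dots,\zeta_L\}$,
$$\zeta^j=\sum_{\nu=0}^{L-1}c_\nu\prod_{l=1}^\nu(\zeta-\zeta_l).$$
Here $c_\nu$ is the complete homogeneous symmetric polynomial of degree $j-\nu$ in $\zeta_1,\dots,\zeta_{\nu+1}$, and is zero if $\nu>j$. Thus $|c_\nu|\le\binom j\nu$.

Put $\zeta=\zeta_\ell$, multiply by $a_\ell z_\ell^{t_0}$, and sum over $\ell$. The $\nu$-th product becomes a combination of $g(t_0),g(t_0+h),\dots,g(t_0+\nu h)$ whose coefficients have total modulus at most $2^\nu$. All these arguments are at most $Lh-1\le N$. Finally, $\sum_{\nu<L}\binom j\nu2^\nu\le(1+2j)^{L-1}$ and $j\le2Lt/N$. ∎

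### B.2. Proof of Part (a)

Let $\|\xi\|\le R'$, and put $t=\lceil LR'/R\rceil$ and $z_\ell=e^{\mathrm i\langle\xi,y_\ell\rangle/t}$. Then $g(t')=\hat a(t'\xi/t)$, which has modulus at most $\Phi(R)$ for $t'\le L$. Lemma 9 with $N=L$ gives
$$|\hat a(\xi)|\le(1+4t)^{L-1}\Phi(R)\le(9LR'/R)^{L-1}\Phi(R).$$

### B.3. Proof of Part (b)

Let $\|\xi\|^2\le qN$. For the i.i.d. probe and $0\le t\le N$, consider the test function
$$\phi_t=\prod_{u=1}^t\Big(1+\frac{\mathrm i\,\xi_{k_u}x_u}{qN}\Big).$$
Under $P_\ell$, its factors are i.i.d. Each has mean $z_\ell=1+\mathrm i\langle\xi,y_\ell\rangle/N$, and mean squared modulus $1+q\|\xi\|^2/(qN)^2\le1+1/N$. Thus $|z_\ell|\le e^{1/(2N)}$ and $\bar{\mathbb E}|\phi_t|^2\le e$.

By (1), the power sum $g(t)=\sum_\ell a_\ell z_\ell^t$ satisfies $|g(t)|^2\le eI_N(a)$ for $t\le N$. Lemma 9 extends this to
$$|g(t)|\le Ce^{2t/N}\sqrt{I_N(a)}\qquad\text{for all }t\ge0.$$
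Let $T$ be Poisson with mean $N$. Then
$$\mathbb E[g(T)]=\sum_\ell a_\ell e^{N(z_\ell-1)}=\hat a(\xi),\qquad \mathbb E[e^{2T/N}]=e^{N(e^{2/N}-1)}\le e^{e^2}.$$
Hence $|\hat a(\xi)|\le C\sqrt{I_N(a)}$.

### B.4. Proof of Part (c)

Put $R=\sqrt{\rho qN}$. Let $\phi$ be real with $\bar{\mathbb E}\phi^2\le1$, so that $\mathbb E_\ell\phi^2\le1/\beta_{\min}$ for every $\ell$. We interpolate the $L$ numbers $\mathbb E_\ell\phi$ by a function that is smooth at scale $1/R$.

**A polynomial extension.** Let $\Psi(z)=\sum_\omega\phi(\omega)P_z(\omega)$. This is a polynomial on $\mathbb C^K$ with $\Psi(y_\ell)=\mathbb E_\ell\phi$. For each $\ell$,
$$\frac{P_z}{P_\ell}=\prod_{t=1}^N(1+U_t),\qquad U_t=\frac{x_t(z_{k_t}-y_{\ell k_t})}{1+x_ty_{\ell k_t}}.$$
Under $P_\ell$, and given the past, $U_t$ has mean zero. Its conditional mean squared modulus is at most
$$\sum_k\pi_t(k\mid\text{past})\,\frac{q|z_k-y_{\ell k}|^2}{2\kappa}\le\frac{\rho q\|z-y_\ell\|^2}{2\kappa}.$$
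Hence $\mathbb E_\ell|P_z/P_\ell|^2\le\exp(R^2\|z-y_\ell\|^2/(2\kappa))$. By Cauchy–Schwarz,
$$|\Psi(z)|\le\beta_{\min}^{-1/2}\exp\Big(\frac{R^2\|z-y_\ell\|^2}{4\kappa}\Big)\qquad\text{for all }z\in\mathbb C^K\text{ and all }\ell.\tag{12}$$

**Localization.** Choose a subspace of $\mathbb R^K$ of dimension $D$, with $1\le D\le L$, that contains all the $y_\ell$. Identify it with $\mathbb R^D$ by an orthonormal basis. Put $u_\ell=Ry_\ell$ and $G(u)=\Psi(u/R)$.

By (12), $|G|\le C\beta_{\min}^{-1/2}$ on the complex ball of radius $2$ around each $u_\ell$. By Cauchy's estimates, all derivatives of $G$ of order at most $2L$ are bounded by $C\beta_{\min}^{-1/2}$ on the real unit balls around these points.

Fix a smooth function $\chi$ on $\mathbb R^D$, supported in the unit ball, with $\chi(0)=1$. Define
$$F(u)=G(u)\Big(1-\prod_{\ell=1}^L\big(1-\chi(u-u_\ell)\big)\Big).$$
Then $F(u_\ell)=\mathbb E_\ell\phi$ for every $\ell$. The function $F$ is supported in the union of $L$ unit balls, and its derivatives of order at most $2L$ are bounded by $C\beta_{\min}^{-1/2}$. These bounds do not depend on the distances between the $u_\ell$.

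**Fourier inversion.** Integration by parts gives
$$F(u)=\int_{\mathbb R^D}\tilde F(\xi)e^{\mathrm i\langle\xi,u\rangle}d\xi,\qquad |\tilde F(\xi)|\le C\beta_{\min}^{-1/2}(1+\|\xi\|)^{-2L}.$$
By part (a), $|\hat a(R\xi)|\le C(1+\|\xi\|)^{L-1}\Phi(R)$. Therefore
$$\Big|\sum_\ell a_\ell\mathbb E_\ell\phi\Big|=\Big|\int\tilde F(\xi)\,\hat a(R\xi)\,d\xi\Big|\le C\beta_{\min}^{-1/2}\Phi(R)\int_{\mathbb R^D}(1+\|\xi\|)^{-L-1}d\xi.$$
The integral is finite because $D\le L$. Taking the maximum over $\phi$ in (1) completes the proof. ∎

## Appendix C. Proof of Proposition 8

The expected answers of the classes are distinct and do not depend on $\delta$. By Hoeffding's inequality, there is a constant $C_1$, independent of $\delta$, for which the screening round misplaces each item with probability at most $e^{-2\Lambda}$.

Let $M=\lceil\Lambda^2\rceil$. The first $M$ items are all placed correctly, and include at least $c$ anchors, except with probability $Me^{-2\Lambda}+e^{-\Omega(M)}=o(e^{-\Lambda})$. In that case, the selected items exist and are anchors.

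Clusters 2 and 3 together contain at most $5n/(2K)$ items, except with probability $e^{-\Omega(n)}$. By Markov's inequality, at most $n/(2K)$ items are misplaced, except with probability $2Ke^{-2\Lambda}$. So there are at most $3n/K$ targets with probability $1-o(e^{-\Lambda})$.

Condition on $\sigma$ and on a screening round in which all these events hold. Consider a target that belongs to cluster 2 or 3. The answers used in its test are i.i.d. across users, with law $f(2,1,\dots,1)$ or $f(3,1,\dots,1)$. By (11), these two laws satisfy $H\ge q\delta^2J_c/16$. The test therefore errs with probability at most $e^{-17\Lambda/16}$.

Summing all contributions gives $\mathbb E[\varepsilon]=o(ne^{-\Lambda})=o(s)$. The number of users is at most
$$\Big\lceil\frac nw\Big\rceil\lceil C_1\Lambda\rceil+\Big(\frac{3n}{K(w-c)}+1\Big)\Big\lceil\frac{17\Lambda}{q\delta^2J_c}\Big\rceil.$$
Multiplying by $wq/(n\Lambda)$ and letting $n\to\infty$ proves the proposition. ∎
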